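# Limits of divisibility in ATM VP-based network design on a fixed network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the network design problem of Kang, Park and Park, in which a demand may not be split over parallel links. The bandwidths form a divisible sequence, and so do the link capacities. We fix the network and the number of link types, while the list of bandwidths and all other data are given in binary. The problem is then polynomially solvable if the network has no cycle with more than three edges. On every other network it is NP-hard in the ordinary sense, even with one link type and bandwidths that are powers of two.

The proof embeds an arbitrary bounded integer equation in a ring with four nodes. It also yields instances with $n$ bandwidths and $O(n^3)$-bit data for which the convex hull of the feasible link vectors, a polyhedron in $\mathbf R^4$, has $2^{\Omega(n)}$ facets. On these instances, $2^{\Omega(n)}$ cutting planes in the link variables are needed to make the linear programming relaxation exact for all costs.

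*Keywords:* Integer programming; Network design; Bin packing; Divisible sizes; Cutting plane; Computational complexity

## 1. Introduction

An asynchronous transfer mode (ATM) leased line network carries its traffic on virtual paths (VPs). Each edge is equipped with parallel links, and a VP must stay within one link on every edge of its route. VP bandwidths and link capacities come from two lists. Each list is usually *divisible*, meaning that every entry divides the next larger one. The two lists need not form one divisible sequence together. For example, the bandwidth 45.056 Mbps does not divide the capacity 155.52 Mbps.

Kang, Park and Park [12] introduced the corresponding *VP-based network design problem* (VPNDP). Its input consists of a connected simple graph, the number of VPs of each bandwidth between each pair of nodes, the cost of each link type on each edge, and limits on the ports used at the nodes. The task is to install links of minimum cost and to route all VPs on them. Throughout this paper, both lists are divisible and all numbers are written in binary.

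It was shown in [12] that divisibility turns the bin packing constraint on an edge into one linear inequality per bandwidth. VPNDP was also shown to be NP-hard. That reduction, however, uses a growing graph and a single bandwidth equal to the link capacity. It leaves open whether divisibility makes small networks easy. Small networks matter because cutting planes for large ones are commonly derived by shrinking the graph to a few nodes [2]. We answer the question for every graph.

**Theorem 1.** *Fix a connected graph $G$ and the number of link types. Let the remaining data, including the number of bandwidths, be part of the input.*

*(a) If $G$ has no cycle with four or more edges, VPNDP on $G$ can be solved in polynomial time.*

*(b) Otherwise VPNDP on $G$ is NP-hard. This holds even with one link type, no port constraints, and bandwidths that are powers of two.*

**Proof.** See Appendix A.1. □

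Two lines of earlier work are related. The first concerns divisible sizes, under which bin packing [6], the multiple knapsack problem [7] and integer knapsack covering [19] are all tractable. Without divisibility, VPNDP contains bin packing on a single edge; Benhamiche et al. [3] study such networks polyhedrally. The hardness results for packing with high multiplicities in [11,14] likewise use sizes that are not divisible.

The second line concerns network design with splittable demands. Magnanti, Mirchandani and Vachani [17] described the convex hull for three nodes, and Agarwal [1] studied four nodes. On a fixed graph with one link type, this problem is polynomial by Lenstra's theorem [15]. Its polyhedron of link vectors also has a bounded number of facets. The reason is that the metric inequalities [2] have a fixed coefficient matrix, so the facet normals of the integer hull come from a finite set [20, Theorem 17.4]. For integer flows, hardness is known on graphs of bounded pathwidth [4], but those graphs grow with the input. We know of no earlier hardness result for a fixed graph and divisible bandwidths.

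In this paper, we show that the integrality property of [12] extends from an edge to a triangle, and that a ring with four nodes already encodes every bounded integer equation. The encoding also gives unconditional lower bounds. The algorithm of [12] uses cutting planes in the link variables alone, because they leave column generation unaffected. We construct four-node instances with $n$ bandwidths and data of polynomial length on which $2^{\Omega(n)}$ such inequalities are needed for an exact relaxation.

Section 2 recalls the bin packing constraint and the model. Section 3 treats networks without long cycles, and Section 4 gives the construction on the ring. Section 5 states the bounds on cutting planes and formulations. Section 6 examines the roles of the two lists, and Section 7 concludes.

## 2. Bin packing constraint

Let $a_1>\dots>a_n$ be the bandwidths, with $a_{t+1}\mid a_t$, and let $T=\{1,\dots,n\}$. Let $b_f$, $f\in F$, be the link capacities. All are positive integers.

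**Theorem 2** [12]. *A collection of $x_t$ VPs of each type $t$ fits into a collection of $y_f$ links of each type $f$ if and only if*

$$\sum_{t\le k}a_tx_t\le\sum_{f\in F}a_k\left\lfloor \frac{b_f}{a_k}\right\rfloor y_f,\qquad k\in T. \tag{1}$$

The proof in [12] is written for two link types and applies to any number. For necessity, the load of types $1,\dots,k$ on a link is a multiple of $a_k$. For sufficiency, place the VPs in order of decreasing bandwidth. If a VP of type $k$ cannot be placed, every link of type $f$ already carries exactly $a_k\lfloor b_f/a_k\rfloor$, so (1) fails.

### 2.1. Modeling the network design problem

We use the following notation for the graph $G=(V,E)$.

- $n_p^t$ is the number of VPs of type $t$ between the node pair $p$, and $R_p^t$ is their set of routes (simple paths).
- $c_f^e$ is the nonnegative integer cost of a link of type $f$ on edge $e$.
- $\tau_f$ is the number of ports used by a link of type $f$, and $d_v$ is the number available at node $v$.
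- $x_r$ is the number of VPs on route $r$, and $x_{et}$ is the resulting number of VPs of type $t$ on $e$.
- $y_f^e$ is the number of links of type $f$ on $e$.

Put $L_{ek}(x)=\sum_{t\le k}a_tx_{et}$ and $U_{ek}(y)=\sum_f a_k\lfloor b_f/a_k\rfloor y_f^e$. The model of [12], with the demands written as equations, is

$$\text{(MP)}\qquad\min\ \sum_{e\in E}\sum_{f\in F}c_f^ey_f^e$$

subject to

$$\sum_{r\in R_p^t}x_r=n_p^t\quad\text{for all }p,t, \tag{2}$$

$$\sum_{e\ni v}\sum_{f\in F}\tau_fy_f^e\le d_v\quad\text{for all }v, \tag{3}$$

$$L_{ek}(x)\le U_{ek}(y)\quad\text{for all }e,k, \tag{4}$$

with $x$ and $y$ nonnegative and integer. We call its linear programming relaxation LP.

Let $Y$ be the set of nonnegative integer vectors $y$ for which (2) and (4) have a nonnegative integer solution $x$. Increasing a coordinate of a point of $Y$ keeps it in $Y$, and $Y$ has finitely many minimal points. Hence, if $Y$ is nonempty, $\operatorname{conv}(Y)$ is a full-dimensional polyhedron whose facets have the form $cy\ge c_0$ with $c\ge0$ integral.

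We use Lenstra's theorem [15] in the following form: mixed integer linear programs with a fixed number of integer variables can be solved in polynomial time.

## 3. Networks without long cycles

Theorem 2 removes the need to assign VPs to individual links. When all cycles are triangles, the integrality of the routing variables can be dropped as well.

**Theorem 3.** *Suppose that $G$ has no cycle with four or more edges, and let $y\ge0$ be integral. If (2) and (4) have a real solution $x\ge0$, then $y\in Y$. For fixed $G$, an integer solution can be found in polynomial time.*

**Proof.** See Appendix A.2. □

The rounded coefficients in (4) are essential here. Take a triangle with one link of capacity 3 on each edge, and three VPs of bandwidth 2 between two of its nodes. Bounding only the total load on each edge would allow a fractional routing but no integer one.

## 4. The four-node ring

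Let $s_1,\dots,s_m$ and $u_1,\dots,u_m$ be nonnegative integers, and let $S$ be a positive integer. We construct a ring instance that encodes

$$X=\Big\{\xi\in\mathbf Z^m:\ 0\le\xi\le u,\ \sum_{j=1}^m s_j\xi_j=S\Big\}.$$

### 4.1. Storing an equation in the link capacity

The bandwidths will be powers of two, so they cannot store the coefficients $s_j$. We store these in the digits of a modular inverse of the link capacity. The use of modular multiplication to relate superincreasing numbers to general-looking ones goes back to Merkle and Hellman [18]. Here the multiplier is chosen so that a prescribed equation appears.

Put $s_{m+1}=1$ and $\Delta=(\sum_{i=1}^{m+1}s_i)(\sum_{j=1}^m u_j)$. Let $M>\max\{\Delta,S,2\}$ be a power of two, and define

$$B=M^{m+1},\qquad A=M^{m+2},\qquad \beta=\sum_{i=1}^{m+1}s_iM^{m+1-i}.$$

Since $\beta$ is odd, there is a unique integer $b$ with

$$b\beta\equiv1\pmod B,\qquad A+B\le b<A+2B.$$

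This will be the link capacity. It is odd, and $A<b<2A$. Define the linear functions

$$\mu(\xi)=\sum_{j=1}^mM^j\xi_j,\qquad \varphi(\xi)=\sum_{j=1}^m\sum_{i=j}^{m+1}s_i\xi_jM^{m+1+j-i},\qquad z(\xi)=\frac{b\varphi(\xi)-\mu(\xi)}{A}.$$

For $0\le\xi\le u$, the inequality $\Delta M^m<B$ gives

$$0\le\mu(\xi)<B,\qquad 0\le\varphi(\xi)-B\sum_{j=1}^m s_j\xi_j<B. \tag{5}$$

Finally, let

$$Z_0=\left\lfloor \frac{bSB}{A}\right\rfloor,\qquad Z_1=\left\lfloor \frac{b((S+1)B-1)}{A}\right\rfloor.$$

As $1\le S<M$, we have $1\le Z_0\le Z_1<b$.

**Lemma 1.** *Let $0\le\xi\le u$ be integral. The system*

$$Az+\mu(\xi)=b\psi,\qquad Z_0\le z\le Z_1 \tag{6}$$

*has an integer solution $(z,\psi)$ if and only if $\xi\in X$. In that case the only integer solution is $(z(\xi),\varphi(\xi))$.*

**Proof.** Expand $\beta\mu(\xi)=\sum_{i,j}s_i\xi_jM^{m+1+j-i}$. The terms with $j>i$ are multiples of $A$, so $\beta\mu(\xi)\equiv\varphi(\xi)\pmod A$. Moreover, $B$ divides $b\beta-1$ and $M$ divides $\mu(\xi)$. Therefore

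$$b\varphi(\xi)\equiv\mu(\xi)\pmod A, \tag{7}$$

and $z(\xi)$ is an integer.

Suppose that integers $z,\psi$ satisfy the equation in (6). Then $z=\lfloor b\psi/A\rfloor$ by (5). This is a strictly increasing function of the integer $\psi$, because $b>A$. The bounds on $z$ are thus equivalent to

$$SB\le\psi<(S+1)B. \tag{8}$$

If $\xi\in X$, then $\psi=\varphi(\xi)$ satisfies (8) by (5), so $(z(\xi),\varphi(\xi))$ solves (6).

Conversely, let $(z,\psi)$ solve (6). By (7), and since $b$ is odd, $\psi\equiv\varphi(\xi)\pmod A$. Both numbers lie in $[0,A)$. For $\psi$ this follows from (8), and for $\varphi(\xi)$ from (5) and $\sum_js_j\xi_j\le\Delta<M$. Hence $\psi=\varphi(\xi)$ and $z=z(\xi)$. Now (5) and (8) give $\sum_js_j\xi_j=S$. □

### 4.2. The demands

The ring has edges 12, 23, 34 and 41. There is one link type, of capacity $b$, and there are no port constraints. A VP is *large* if its bandwidth is $A$, *medium* if it is $M^j$ with $1\le j\le m$, and *unit* if it is 1. Put

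$$H=3A,\qquad D=bH-AZ_1-\mu(u)>0.$$

Table 1 lists the demands. The bandwidth $M^j$ is omitted if $u_j=0$, so $n$ equals two plus the number of positive $u_j$.

**Table 1.** Demands of the ring instance

| Node pair | VPs |
|---|---|
| $\{1,3\}$ | $Z_1-Z_0$ large, and $u_j$ of bandwidth $M^j$ for each $j$ |
| $\{2,4\}$ | $bH$ unit |
| $\{1,2\}$ | $Z_0$ large |
| $\{2,3\}$ | $bH+AZ_0$ unit |
| $\{3,4\}$ | $D$ unit |
| $\{4,1\}$ | $D$ unit |

Consider a routing, possibly fractional, that uses only shortest paths. Adjacent pairs use their common edge. The pair $\{1,3\}$ sends $z-Z_0$ large VPs and $\xi_j$ VPs of bandwidth $M^j$ through node 2. The pair $\{2,4\}$ sends $b\eta$ unit VPs through node 1. The routing is thus described by real parameters

$$Z_0\le z\le Z_1,\qquad 0\le\xi\le u,\qquad 0\le\eta\le H.$$

Write $\psi=(Az+\mu(\xi))/b$. Adding up the demands shows that the loads on the edges 12, 23, 34, 41 are $b$ times the entries of

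$$y(\psi,\eta)=(\psi+\eta,\ \ 2H+\psi-\eta,\ \ 2H-\psi-\eta,\ \ H-\psi+\eta). \tag{9}$$

These entries sum to $5H$. From $Az+\mu(\xi)<A(Z_1+1)\le Ab$ and $(b-A)z\ge B>\mu(\xi)$ we also obtain

$$0\le\psi<A,\qquad 0<z-\psi<H. \tag{10}$$

**Lemma 2.** *Such a routing satisfies (4) with $y=y(\psi,\eta)$ if and only if $\eta\ge z-\psi$.*

**Proof.** Edge 12 carries $z$ large VPs, and $\lfloor b/A\rfloor=1$. Its constraint (4) for the large bandwidth is therefore $z\le\psi+\eta$.

Suppose that this holds. Then $y^{12}\ge z\ge1$. By (9) and (10), the other three edges have $y^e\ge2A>Z_1$. So every edge has $y^e\ge1$ and carries at most $y^e$ large VPs, which gives (4) for the large bandwidth.

A medium bandwidth $a_k$ divides $A+B$, and $A+B\le b$. Hence

$$U_{ek}\ge(A+B)y^e\ge Ay^e+\mu(u)\ge L_{ek}.$$

For the unit bandwidth, (4) holds with equality. □

**Theorem 4.** *Every feasible solution of MP for the ring instance has at least $5H$ links. The solutions with exactly $5H$ links are the shortest path routings with*

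$$\xi\in X,\qquad z=z(\xi),\qquad \eta\in\mathbf Z,\qquad z(\xi)-\varphi(\xi)\le\eta\le H,$$

*together with the link vector $y(\varphi(\xi),\eta)$.*

**Proof.** A shortest path routing has total load $5bH$, and every other routing has a larger total load. The load on $e$ is at most $by^e$, so at least $5H$ links are needed.

If exactly $5H$ links are used, all routes are shortest and all links are full. Thus $y=y(\psi,\eta)$. By (9), $\psi+\eta$ and $\psi-\eta$ are integers, and so are $2\psi$ and $2\eta$. The routing is integral, so $b\psi$ and $b\eta$ are integers too. As $b$ is odd, $\psi$ and $\eta$ are integers. Lemmas 1 and 2 now give the stated conditions.

The converse follows from the same two lemmas and (10). □

A system of integer equations $g_l\xi=h_l$, $l=0,1,\dots$, over a box can be encoded as well, by standard aggregation. Choose an integer $\Gamma$ exceeding every $|g_l\xi-h_l|$ on the box. At integer points of the box, the system is equivalent to

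$$\sum_l\Gamma^l(g_l\xi-h_l)=0, \tag{11}$$

since under (11) the first nonzero residual would have to be a multiple of $\Gamma$. A variable with a negative coefficient in (11) is then replaced by $u_j-\xi_j$.

## 5. Cutting planes

The cutting planes used in [12] contain no routing variables. The next theorem limits all inequalities of this kind, however they are derived.

**Theorem 5.** *For every integer $\nu\ge2$ there is an instance on the four-node ring with one link type, no port constraints, $n=4\nu+4$ bandwidths that are powers of two, and numbers of $O(n^3)$ bits, such that:*

*(a) the polyhedron $\operatorname{conv}(Y)\subseteq\mathbf R^4$ has at least $2^\nu$ facets;*

*(b) if valid inequalities in $y$ alone are appended to LP so that it has the optimal value of MP for all nonnegative integer costs, then there are at least $2^\nu-8$ of them.*

**Proof.** See Appendix A.3. □

Additional variables do not remove the difficulty. A *mixed integer convex description* of $Y$ with $k$ integer variables is a convex set $C$ such that

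$$Y=\{y:\ (y,w,\zeta)\in C\text{ for some real vector }w\text{ and some }\zeta\in\mathbf Z^k\}.$$

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it.

**Theorem 6.** *Consider instances on the four-node ring with one link type, no port constraints, $n$ bandwidths that are powers of two, and numbers of $O(n^2)$ bits.*

*(a) For every $n\ge4$ there is such an instance for which every mixed integer convex description of $Y$ has at least $n-3$ integer variables.*

*(b) For infinitely many $n$ there is such an instance for which every extended formulation of the convex hull of the feasible solutions $(x,y)$ of MP has $2^{\Omega(n/\log n)}$ inequalities.*

**Proof.** See Appendix A.4. □

On this ring, MP has at most $12n+4$ integer variables. By part (a), this is optimal up to a constant factor. On a triangle with one link type, Theorem 3 shows that three integer variables suffice for any $n$.

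## 6. The roles of the two lists

In the ring instance, only the unit bandwidth divides the link capacity. Unless P = NP, hardness requires an unbounded number of bandwidths that do not divide it.

**Theorem 7.** *Fix $G$, the number of link types and an integer $h$. VPNDP can be solved in polynomial time on instances in which at most $h$ bandwidths fail to divide the smallest link capacity. The total number of bandwidths may be arbitrary.*

**Proof.** See Appendix A.5. □

Theorems 1(a) and 7 both fix the number of link types. This assumption is needed too.

**Theorem 8.** *If the number of link types is part of the input, VPNDP is NP-hard on a single edge with one bandwidth, divisible capacities and no port constraints.*

**Proof.** See Appendix A.6. □

The instances in this proof have a cost per unit of capacity that increases with the capacity. The result is therefore consistent with that of Kang and Park [13], whose optimal packing algorithms assume that this cost does not increase.

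## 7. Concluding remarks

For a fixed number of link types, we have determined the graphs on which divisibility makes VPNDP tractable. Unless P = NP, they are exactly those whose cycles are all triangles. On a four-node ring, the mismatch between the bandwidths and a single link capacity encodes arbitrary bounded integer equations, and the polyhedron of link vectors can have exponentially many facets.

The constructions use long numbers and many bandwidths. They do not prove strong NP-hardness, and they do not conflict with the computational results of [12], which concern at most seven bandwidths. They also tailor the link capacity to the instance. We do not know whether the ring remains hard for a prescribed family of capacities, such as the powers of three.

## Appendix A

### A.1. Proof of Theorem 1

(a) By Theorem 3, the variables $x$ of MP may be made continuous. The port constraints involve only $y$ and do not affect this. There remain $|E||F|$ integer variables, so Lenstra's algorithm finds an optimal $y$, or proves infeasibility, in polynomial time. Theorem 3 then supplies the routing.

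(b) With $u=(1,\dots,1)$, deciding whether $X\ne\emptyset$ is the NP-complete SUBSET SUM problem [9]. With the smallest admissible $M$, the ring instance is constructed in polynomial time. By Theorem 4 and (10), it has a design with at most $5H$ links if and only if $X\ne\emptyset$.

Now let $G$ have a cycle with at least four edges. Choose four nodes on it, number them in cyclic order, and give them the demands of Table 1. They divide the cycle into four arcs. On each arc, give one edge cost 1 and the others cost 0. Give every edge outside the cycle cost $5H+1$. If more link types are required, add capacities $2b,4b,\dots$ at cost $5H+1$ on all edges.

A design of cost at most $5H$ uses only the cycle and only links of capacity $b$. All edges of an arc then carry the same VPs. Hence such a design exists if and only if the ring instance has one with at most $5H$ links. □

With port constraints, even feasibility is NP-hard on the ring. Let each link use one port, and put $d_1=3H$, $d_3=2H$ and $d_2=d_4=5H$. The limits at nodes 1 and 3 allow at most $5H$ links in total, and the vectors $y(\varphi(\xi),H)$ with $\xi\in X$ satisfy all four limits.

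### A.2. Proof of Theorem 3

Every block of $G$ is an edge or a triangle. All simple paths between two given nodes traverse the same blocks, entering and leaving each at the same nodes. The choices within different blocks are independent. Each block therefore has its own integer demands and a feasible fractional routing, and integer routings of the blocks can be joined. For an edge there is nothing to prove, so consider a triangle.

Identify each node pair with its edge, and write $e,e',e''$ for the three edges in any order. Let $Q_{ek}$ be the total bandwidth of the VPs of pair $e$ and types $1,\dots,k$ that take the detour through the third node. Put

$$O_{ek}=\sum_{t\le k}a_tn_e^t-U_{ek}(y).$$

Then (4) reads

$$Q_{ek}\ge O_{ek}+Q_{e'k}+Q_{e''k}. \tag{12}$$

All these quantities are zero for $k=0$. Let $Q^*$ correspond to the given fractional routing. Adding (12) for $e$ and $e'$ gives

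$$O_{ek}+O_{e'k}+2Q^*_{e''k}\le0. \tag{13}$$

We route the types $k=1,\dots,n$ in turn with integer values, maintaining (12) and $Q_{ek}\le Q^*_{ek}$. First send all VPs of type $k$ directly. The load of edge $e$ then exceeds $U_{ek}$ by the possibly negative amount

$$\varepsilon_e=O_{ek}+Q_{e',k-1}+Q_{e'',k-1}-Q_{e,k-1}.$$

These numbers have three properties.

1. Each $\varepsilon_e$ is a multiple of $a_k$, by divisibility and the integrality of $y$.
2. We have $\varepsilon_e\le O_{ek}-O_{e,k-1}\le a_kn_e^k$. The first inequality is (12) for $k-1$. The second follows from $U_{ek}\ge U_{e,k-1}$, which holds because every multiple of $a_{k-1}$ is a multiple of $a_k$.
3. We have $\varepsilon_e+\varepsilon_{e'}=O_{ek}+O_{e'k}+2Q_{e'',k-1}\le0$. This follows from (13) and $Q_{e'',k-1}\le Q^*_{e'',k-1}\le Q^*_{e''k}$.

By property 3, at most one edge $e$ has $\varepsilon_e>0$. If there is one, move $\varepsilon_e/a_k$ VPs of type $k$ and pair $e$ to the detour. Properties 1 and 2 make this possible. The excess on $e$ becomes zero, and by property 3 the other two edges remain feasible. Finally, for every edge $e$,

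$$Q_{ek}=\max\{Q_{e,k-1},\ O_{ek}+Q_{e',k-1}+Q_{e'',k-1}\}\le Q^*_{ek},$$

by the induction hypothesis and (12) for $Q^*$. This completes the induction. The procedure uses a polynomial number of arithmetic operations. □

### A.3. Proof of Theorem 5

The idea is to start from an integer program whose planar projection has exponentially many vertices, a phenomenon known from parametric programming [5]. We then make this projection visible in the link variables.

*An integer program for a parabola.* Let $N=2^\nu$. Take integer variables $\alpha$, $\omega$ and $\delta_j,\pi_j,\pi'_j,\pi''_j$ for $0\le j<\nu$, all in $[0,N^2]$. Impose the following equations, which are the usual linearization of a product:

$$\alpha-\sum_j2^j\delta_j=0,\qquad \omega-\sum_j2^j\pi_j=0,$$

$$\alpha-\pi_j-\pi'_j=0,\qquad \pi_j+\pi''_j+N\delta_j=N\qquad(0\le j<\nu).$$

In a solution, $\alpha\in\{0,\dots,N-1\}$ and the $\delta_j$ are its binary digits. If $\delta_j=1$ then $\pi_j=0$. Otherwise $\pi_j$ can be any integer in $[0,\alpha]$. Thus every such $\alpha$ occurs, and the largest $\omega$ that occurs with it is $\alpha(N-1-\alpha)$.

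Aggregate the equations by (11). The coefficients of $\alpha$ and $\omega$ are positive, so these two variables are not complemented. The resulting right-hand side $S$ is positive, because some solution has $\alpha=1$.

List the $4\nu+2$ variables with $\alpha$ first and $\omega$ last. After each of them, insert a dummy variable with upper bound 0. Then $m=8\nu+4$, $\xi_1=\alpha$ and $\xi_{m-1}=\omega$. The coefficients of the dummy variables do not affect $X$, and we choose

$$s_2=1,\qquad s_4=s_6=\dots=s_m=0.$$

Build the ring instance with the smallest power of two $M>\max\{2N\Delta,S\}$. It has $4\nu+4$ bandwidths. We can take $\log\Gamma=O(\nu)$, so $\log M=O(\nu^2)$ and all numbers have $O(\nu^3)$ bits.

*A face with many edges.* Let $\Pi$ be the face of $\operatorname{conv}(Y)$ on which the coordinates sum to $5H$. It is the convex hull of the link vectors in Theorem 4. It lies in the plane parametrized injectively by (9). On this plane define the affine functions

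$$\tilde\alpha=\frac{\psi-BS}{M^m},\qquad \tilde\omega=\frac{(b-A)\psi-A\eta}{M^{m-1}}.$$

Fix $\xi\in X$. In $\varphi(\xi)$, the terms with $i=j$ sum to $BS$. The terms with $i=j+1$ sum to $M^m\alpha$, by the choice of the dummy coefficients. The remaining terms sum to at most $\Delta M^{m-1}$. So every link vector belonging to $\xi$ satisfies

$$\alpha\le\tilde\alpha\le\alpha+\Delta/M. \tag{14}$$

Among these vectors, $\tilde\omega$ is largest at $\eta=z(\xi)-\varphi(\xi)$. There it equals $\mu(\xi)/M^{m-1}$. Since $\xi_m=0$ and $\xi_{m-1}=\omega$, this value lies in $[\omega,\omega+\Delta/M]$.

For $\alpha_0\in\{0,\dots,N-1\}$, put $\lambda=2\alpha_0-N+1$, so that $|\lambda|\le N-1$. Maximize $\tilde\omega+\lambda\tilde\alpha$ over the link vectors that belong to solutions with a given $\alpha$. The maximum differs by at most $N\Delta/M<1/2$ from

$$\alpha(N-1-\alpha)+\lambda\alpha=\alpha_0^2-(\alpha-\alpha_0)^2.$$

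Every vertex of $\Pi$ that maximizes this function must therefore belong to a solution with $\alpha=\alpha_0$. By (14), it has $\lfloor\tilde\alpha\rfloor=\alpha_0$. Hence $\Pi$ is a polygon with at least $N$ vertices, and so with at least $N$ edges.

Each edge of $\Pi$ is a face of $\operatorname{conv}(Y)$. It lies in some facet that does not contain $\Pi$, and this facet meets $\Pi$ in exactly that edge. Distinct edges thus give distinct facets, which proves (a).

*The number of cutting planes.* Let $\Pi'$ be the set of vectors $y(\psi,\eta)$ with $\psi=(Az+w)/b$, where the real numbers $z,w,\eta$ satisfy

$$Z_0\le z\le Z_1,\qquad 0\le w\le\mu(u),\qquad z-\psi\le\eta\le H.$$

These six inequalities define a polytope in $\mathbf R^3$ with at most eight vertices. Its affine image $\Pi'$ contains $\Pi$ and has at most eight edges. Every $w\in[0,\mu(u)]$ equals $\mu(\xi)$ for some real $\xi$ with $0\le\xi\le u$. By Lemma 2 and (10), every point of $\Pi'$ therefore extends to a feasible solution of LP.

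Suppose that $K$ valid inequalities in $y$ make LP exact for all nonnegative integer costs. A point of $\Pi'$ that satisfies them must satisfy every facet inequality of $\operatorname{conv}(Y)$, so it lies in $\Pi$. Hence $\Pi$ is the intersection of $\Pi'$ with $K$ halfspaces, and it has at most $K+8$ edges. This proves (b). □

### A.4. Proof of Theorem 6

In both parts we take the smallest admissible $M$.

(a) We use the midpoint argument of Lubin, Zadik and Vielma [16]. Take $m=n-2$, $u=(1,\dots,1)$, $(s_1,\dots,s_m)=(0,\dots,0,1)$ and $S=1$. Then $|X|=2^{n-3}$.

Suppose that a description has fewer than $n-3$ integer variables. For each $\xi\in X$, choose a point of $C$ with integral $\zeta$ that projects to $y(\varphi(\xi),H)$. For two distinct $\xi,\xi'\in X$, the vectors $\zeta$ agree modulo 2. The midpoint of the two points then has integral $\zeta$, so the midpoint of the two link vectors lies in $Y$.

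By Theorem 4, $\varphi(\xi)+\varphi(\xi')=2\varphi(\xi'')$ for some $\xi''\in X$. By (7),

$$\mu(\xi)+\mu(\xi')\equiv2\mu(\xi'')\pmod A.$$

Both sides lie in $[0,2B)$, so they are equal. Comparing digits in base $M\ge4$ gives $\xi+\xi'=2\xi''$. This is impossible for distinct 0–1 vectors $\xi,\xi'$.

(b) Göös, Jain and Watson [10] constructed an infinite family of bounded-degree graphs with the following property: for a member with $N$ nodes, every extended formulation of the stable set polytope has $2^{\Omega(N/\log N)}$ inequalities.

For such a graph, take a 0–1 variable for every node and every edge. Impose $\xi_i+\xi_j+\xi_{ij}=1$ for every edge $ij$, and aggregate by (11) with $\Gamma=3$. The ring instance has $n=\Theta(N)$ bandwidths and numbers of $O(n^2)$ bits.

The $\xi_j$ are among the routing variables. By Theorem 4, the face of the convex hull with $5H$ links projects onto $\operatorname{conv}(X)$, and hence onto the stable set polytope. Passing to a face or a projection does not increase the number of inequalities needed in an extended formulation. □

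This argument transfers any lower bound for bounded-degree stable set polytopes. The linear exponent announced in the preprint [8] would carry over in the same way, but we do not rely on it.

### A.5. Proof of Theorem 7

Put $g=h+1$. If $n\le g$, then MP has a bounded number of variables and Lenstra's theorem applies. So let $n>g$.

For $k\ge g$, the bandwidth $a_k$ divides all capacities, and $U_{ek}$ equals $C_e=\sum_fb_fy_f^e$. The constraints (4) for $k\ge g$ thus reduce to $L_{en}\le C_e$.

Let $\rho$ be the number of simple paths in $G$, and put $q_t=a_{t-1}/a_t$. We first merge small VPs, as is usual with divisible sizes. If $t>g$ and $n_p^t\ge\rho q_t$, then every integer routing sends at least $q_t$ of these VPs along one path. Replacing them by one VP of type $t-1$ changes neither $L_{en}$ nor any $L_{ek}$ with $k\le h$. The same holds for the reverse replacement. This change of the demands therefore preserves $Y$.

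Apply it for $t=n,\dots,g+1$, using one division for each pair and type, until $n_p^t<\rho q_t$ for all $t>g$. There are at most $\rho$ node pairs. So for each $k\ge g$, the total bandwidth of the types $t>k$ is at most

$$\rho^2\sum_{t>k}a_{t-1}\le\kappa a_k,\qquad\text{where }\kappa=2\rho^2.$$

Let $\Omega_k$ be the set of $w\in\{0,\dots,\kappa\}^E$ such that the types $t>k$ have an integer routing with load at most $a_kw_e$ on every edge $e$. Then $\Omega_n=\{0,\dots,\kappa\}^E$. For $g\le k<n$, such a vector $w$ lies in $\Omega_k$ if and only if some $w'\in\Omega_{k+1}$ and some integer routing of type $k+1$ satisfy

$$x_{e,k+1}+w'_e\le q_{k+1}w_e\qquad\text{for all }e.$$

Sufficiency is clear. For necessity, let $w'_e$ be the load of the types $t>k+1$, divided by $a_{k+1}$ and rounded up. Each test is an integer program with at most $\rho$ variables, so $\Omega_g$ can be computed in polynomial time.

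Both $C_e$ and $L_{eg}$ are multiples of $a_g$. Hence $y\in Y$ if and only if, for some $w\in\Omega_g$, the types $1,\dots,g$ have an integer routing that satisfies (4) for $k\le h$ and

$$L_{eg}+a_gw_e\le C_e\qquad\text{for all }e.$$

For each $w\in\Omega_g$, add the port constraints and minimize the cost. This gives a bounded number of integer programs, each with at most $\rho g+|E||F|$ variables. A routing is recovered by tracing back through the sets $\Omega_k$ and undoing the merges. □

### A.6. Proof of Theorem 8

Given positive integers $s_1,\dots,s_m,S$, it is NP-complete to decide whether $\sum_js_jw_j=S$ has a solution $w\in\mathbf Z_+^m$ (integer knapsack, see [9]). Put

$$M=1+\max\{S,s_1,\dots,s_m\},\qquad N_0=S\sum_{j=0}^mM^j,\qquad K=N_0+S+1.$$

Define $c_0=K$ and $c_j=Mc_{j-1}+s_j$ for $1\le j\le m$. Then $KM^j\le c_j<(K+1)M^j$.

Take the bandwidth $a=M^m$. For $j=0,\dots,m$, let link type $j$ have capacity $c_mM^j$ and cost $c_j$. These capacities are divisible, and a link of type $j$ holds exactly $\lfloor c_m/M^{m-j}\rfloor=c_j$ VPs. Let the number of VPs be

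$$R=S\sum_{j=0}^mc_j-S.$$

Every design costs at least $R$. We show that cost $R$ is attainable if and only if the given equation is solvable.

For integers $w_0,\dots,w_{m+1}$ with $w_0=w_{m+1}=0$, the substitution

$$y_j=S-w_j+Mw_{j+1}\qquad(0\le j\le m) \tag{15}$$

gives

$$\sum_{j=0}^mc_jy_j=S\sum_{j=0}^mc_j-\sum_{j=1}^ms_jw_j. \tag{16}$$

A solution of the given equation has $w_j\le S$ for all $j$. So (15) gives $y\ge0$, which is a design of cost $R$.

Conversely, let $y\ge0$ be integral with $\sum_jc_jy_j=R$, and put $N=\sum_jM^jy_j$. Then

$$KN\le R\le(K+1)N,\qquad KN_0-S\le R\le(K+1)N_0.$$

Since $K>N_0+S$, these inequalities force $N=N_0$. Define the integers $w_j=\sum_{i\ge j}M^{i-j}(S-y_i)$. They satisfy (15), with $w_0=w_{m+1}=0$. Moreover,

$$w_j=-\sum_{i<j}M^{i-j}(S-y_i)>-1,$$

because $S\le M-1$ and $y\ge0$. Hence $w\ge0$, and (16) gives $\sum_js_jw_j=S$. □

## References

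[1] Y.K. Agarwal, Polyhedral structure of the 4-node network design problem, Networks 54 (2009) 139–149.

[2] A. Atamtürk, O. Günlük, Multi-commodity multi-facility network design, arXiv:1707.03810, 2017.

[3] A. Benhamiche, A.R. Mahjoub, N. Perrot, E. Uchoa, Unsplittable non-additive capacitated network design using set functions polyhedra, Computers & Operations Research 66 (2016) 105–115.

[4] H.L. Bodlaender, I. Mannens, J.J. Oostveen, S. Pandey, E.J. van Leeuwen, The parameterised complexity of integer multicommodity flow, arXiv:2310.05784, 2023.

[5] P.J. Carstensen, Complexity of some parametric integer and network programming problems, Mathematical Programming 26 (1983) 64–75.

[6] E.G. Coffman, M.R. Garey, D.S. Johnson, Bin packing with divisible item sizes, Journal of Complexity 3 (1987) 406–428.

[7] P. Detti, A polynomial algorithm for the multiple knapsack problem with divisible item sizes, Information Processing Letters 109 (2009) 582–584.

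[8] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578, 2026.

[9] M.R. Garey, D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W.H. Freeman, 1979.

[10] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, SIAM Journal on Computing 47 (2018) 241–269.

[11] K. Jansen, F. Ohnesorge, L. Pirotton, A tight double-exponential lower bound for high-multiplicity bin packing, arXiv:2512.02691, 2025.

[12] J. Kang, K. Park, S. Park, ATM VP-based network design, European Journal of Operational Research 158 (2004) 555–569.

[13] J. Kang, S. Park, Algorithms for the variable sized bin packing problem, European Journal of Operational Research 147 (2003) 365–372.

[14] M. Koutecký, J. Zink, Complexity of scheduling few types of jobs on related and unrelated machines, arXiv:2009.11840, 2020.

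[15] H.W. Lenstra Jr., Integer programming with a fixed number of variables, Mathematics of Operations Research 8 (1983) 538–548.

[16] M. Lubin, I. Zadik, J.P. Vielma, Regularity in mixed-integer convex representability, arXiv:1706.05135, 2017.

[17] T.L. Magnanti, P. Mirchandani, R. Vachani, The convex hull of two core capacitated network design problems, Mathematical Programming 60 (1993) 233–250.

[18] R.C. Merkle, M.E. Hellman, Hiding information and signatures in trapdoor knapsacks, IEEE Transactions on Information Theory 24 (1978) 525–530.

[19] Y. Pochet, L.A. Wolsey, Integer knapsack and flow covers with divisible coefficients: Polyhedra, optimization and separation, Discrete Applied Mathematics 59 (1995) 57–74.

[20] A. Schrijver, Theory of Linear and Integer Programming, John Wiley & Sons, 1986.
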